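# Failure of a primal-dual interior point algorithm with Fletcher's merit function under geometric reduction of the barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akrotirianakis and Rustem globalise a primal-dual interior point algorithm by applying Fletcher's exact and differentiable merit function to the barrier problem. Their theory reduces the barrier parameter only after an accuracy test, while their practical rule eventually reduces it at every iteration. We show that the theory cannot be extended to the practical rule. On an analytic convex program with a unique non-degenerate solution, the algorithm stays away from optimality for an open set of starting points, although all steps are full, the multipliers are bounded and the penalty parameter never changes. This happens with the identity matrix, the exact Hessian, and damped BFGS updates of the Lagrangian Hessian. With the identity matrix, one fixed problem has an unstable solution for every value of the penalty parameter.

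We also characterise the barrier sequences that permit failure in a regular run, meaning one with bounded iterates and penalty, uniformly regular matrices, and step-sizes bounded away from zero. Among non-increasing null sequences with consecutive ratios bounded away from zero, these are exactly the sequences that halve within a fixed number of iterations. Classical barrier-penalty functions permit no such failure.

**Key Words:** Non-linear programming, primal-dual interior point methods, exact penalty functions, barrier parameter, global convergence, cycling.

## 1 Introduction

Interior point methods for the problem

$$
\min\ f(x)\qquad \text{ST}\quad g(x)=0,\quad x\ge 0, \tag{1}
$$

with smooth $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^q$, replace the objective by the barrier function $B(x;\mu)=f(x)-\mu\sum_j\log x^{(j)}$. Convergence proofs usually keep $\mu$ fixed until the barrier problem is solved to a given accuracy. Implementations often change it sooner. Nocedal, Wächter and Waltz [8] give safeguards for doing so, and Curtis *et al.* [4] analyse a method with a prescribed barrier sequence.

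Akrotirianakis and Rustem [1] measure progress on the barrier problem by the function of Fletcher [6], using the line search of Powell and Yuan [10] and a version of the dual step of Yamashita [13]. Their convergence theorems concern the usual nested scheme. In the strategy they give for computation, $\mu$ falls by at least five per cent at every iteration after the fifth. In this paper we ask how much forced reduction the merit function can tolerate.

The best known failure of line search interior point methods is that of Wächter and Biegler [12], studied further by Benson *et al.* [2] and by Sporre and Forsgren [11]. It occurs on a non-convex problem, with step-sizes tending to zero at an infeasible point where the gradients of the constraints and active bounds are dependent. Closer in spirit to our work is the cycling found by Chamberlain [3] in Powell's method [9], where the weights of the line search function rise and fall. The idea that a changing merit function can permit cycling is his. Here, however, the penalty parameter is constant, the changes in $\mu$ are monotone and summable, and the problem is convex and non-degenerate. Recent analyses of Fletcher's function [5], [7] apply it to the original problem, where the present effect does not arise.

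Our examples rest on one observation. Fletcher's multiplier estimate contains the ratios $\mu/x^{(j)}$, and these do not vanish at an active bound. Reducing $\mu$ by a fixed fraction can therefore raise the merit function by a fixed amount, however small $\mu$ is. The next step recovers that amount, and the line search counts the recovery as progress.

Section 2 recalls the algorithm. Section 3 describes a family of convex problems on which the line search accepts full steps even when they increase the objective. Section 4 proves failure for the strategy of [1], failure for general geometric sequences, and local instability for every penalty parameter. Section 5 proves the converse results, which concern regular runs only.

## 2 The Primal-Dual Interior Point Method

Write $w=(x,y,z)$, $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$, $e=(1,\dots,1)^T$ and $L(w)=f(x)-y^Tg(x)-z^Tx$. The residual of the perturbed optimality conditions is

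$$
F(w;\mu)=\big(\nabla_xL(w),\ g(x),\ Xz-\mu e\big).
$$

Let $\nabla g$ be the Jacobian of $g$, let $H$ approximate $\nabla^2_{xx}L$, and put $W=H+X^{-1}Z$. The Newton direction $(d,\Delta y,\Delta z)$, with $\bar y=y+\Delta y$, satisfies

$$
Wd+\nabla B=\nabla g^T\bar y,\qquad \nabla g\,d=-g, \tag{2}
$$

$$
z+\Delta z=X^{-1}(\mu e-Zd)=\nabla f+Hd-\nabla g^T\bar y. \tag{3}
$$

The merit function, with penalty parameter $c\ge0$, is

$$
\phi(x;\mu)=B-g^T\hat y+\tfrac12c\|g\|^2,\qquad 
\hat y(x;\mu)=(\nabla g\nabla g^T)^{-1}\nabla g\,\nabla B. \tag{4}
$$

For a trial step $\alpha$, its slope is approximated by

$$
D(\alpha)=\nabla B^Td+g^T\hat y(x;\mu)-\frac{g^T[\hat y(x+\alpha d;\mu)-\hat y(x;\mu)]}{\alpha}-c\|g\|^2. \tag{5}
$$

The descent condition and the acceptance test are

$$
D(\alpha)\le-\tfrac12\big(d^TWd+c\|g\|^2\big), \tag{6}
$$

$$
\phi(x+\alpha d;\mu)\le\phi(x;\mu)+\rho\alpha D(\alpha). \tag{7}
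$$

Throughout, $0<\rho<1/2$, $0<\gamma<1$ and $0<\beta_1\le\beta_2<1$.

**Algorithm 1** (iteration $k$ of the method in [1], with $\mu=\mu_k$)

1. Solve (2)-(3). Let $\alpha$ be the largest number in $(0,1]$ with $x_k+\alpha d_k\ge(1-\gamma)x_k$.
2. If (6) fails, increase $c$, at least doubling it, so that (6) holds. If (7) fails, replace $\alpha$ by a number in $[\beta_1\alpha,\beta_2\alpha]$ and repeat this step. Otherwise set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.
3. Move $(y_k,z_k)$ along $(\Delta y_k,\Delta z_k)$ by the largest $\alpha_{z_k}\in[0,1]$ such that, for all $j$,
$$
\min\{\tfrac12m\mu,\ x_{k+1}^{(j)}z_k^{(j)}\}\le x_{k+1}^{(j)}z_{k+1}^{(j)}\le\max\{2M\mu,\ x_{k+1}^{(j)}z_k^{(j)}\}.
$$
4. Choose $H_{k+1}$ and $0<\mu_{k+1}\le\mu_k$.

The numbers $m$ and $M$ are set initially and whenever $\mu$ changes. We use only that $0<m\le1$ and that $M\ge\max\{1,\max_jx^{(j)}z^{(j)}/\mu\}$ at the time it is set.

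The barrier strategy of [1, Section 5], which we apply once after each step, is the following. If $\|F(w_k;\mu_{k-1})\|\le\eta\mu_{k-1}$ or $k>5$, then

$$
\mu_k=\min\{0.95\,\mu_{k-1},\ 0.01\,(0.95)^k\|F(w_k;0)\|\}. \tag{8}
$$

Otherwise $\mu_k=\mu_{k-1}$. A faster formula is used if $\|F(w_k;\mu_{k-1})\|\le0.1\eta\mu_{k-1}$, but this will never occur in our example. The values reported in [1] are $\eta=1000$, $\rho=10^{-3}$ and $\gamma=0.995$.

## 3 Merit function and step-sizes on a family of convex problems

### 3.1 Description of the problems

Let $x=(u,v,s)$ and $z=(z_u,z_v,z_s)$. For $\epsilon,\Lambda>0$, small $\kappa>0$ and $|a|\le1/4$, define

$$
t=v-\frac1\kappa,\qquad \zeta=\frac{2\Lambda}{\kappa},\qquad h(t)=\tfrac12(t-a)^2+\sqrt{t^2+\epsilon^2}.
$$

We consider

$$
\min\ \zeta u+h(t)\qquad\text{ST}\quad g(x)=s+\kappa t^2-u-\frac2\kappa=0,\quad x\ge0. \tag{9}
$$

This is a convex program with the constraint $\kappa t^2\le u+2/\kappa$, written with a slack variable $s$. At its only optimum, $u=0$, $t$ minimises $h$, $v,s>0$, $y=0$ and $z=(\zeta,0,0)$. Strict complementarity holds, and so does second order sufficiency, because $h''\ge1$. By convexity there is no other first order point.

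Since $\nabla g=(-1,2\kappa t,1)$, the gradients of $g$ and of the active bounds are independent wherever $s>0$. They are also independent at feasible points with $s=0$, because there $t>1/\kappa$. Consequently a bounded run with $H_k=I$, and with $v,s$ bounded away from zero, satisfies all the assumptions (A1)-(A4) of [1].

We describe an iterate by

$$
G=g/\kappa,\qquad \sigma=\frac{\mu}{\zeta u},\qquad \nu=|h'(t)|.
$$

Fix $K\ge1$ and $1-\gamma<\sigma_-<\sigma_+<1$. An iteration is *admissible* if it satisfies the following conditions, which we will verify by induction in Section 4.

**Conditions:**

**S1:** $|t|\le2$, $\ 0<G\le50$, $\ \nu^2/K\le G\le K\nu^2$ and $\mu\le KG$.

**S2:** $\sigma_-\le\sigma\le1+\kappa^{1/4}$.

**S3:** $|z_u/\zeta-1|\le\sqrt\kappa$, and $vz_v,\ sz_s\in(0,2\mu/\sigma_-]$.

**S4:** $H$ is positive semidefinite, $\|H\|\le4$ and $H_{vv}\ge1/2$.

The parameter $\kappa$ is chosen last, and each lemma of this section holds for all sufficiently small $\kappa$. The constants in $O(\cdot)$ may depend on the other fixed parameters, but not on $\kappa$, $c$ or the iteration.

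### 3.2 Penalty parameter and step-size estimates

We first compute the direction $d=(d_u,d_v,d_s)$. We write $G(\alpha)$, $\sigma(\alpha)$ and $\hat y(\alpha)$ for values at $x+\alpha d$ with $\mu$ unchanged.

**Lemma 1** *At an admissible iteration,*

$$
d_v=-(1+O(\kappa))\frac{h'(t)}{H_{vv}},\qquad d_u,\,d_s=O(\kappa\nu),\qquad \bar y=O(1). \tag{10}
$$

*The first trial step is $\alpha=1$, and $\sigma(1)=1+O(\sqrt\kappa)$. For $0\le\alpha\le1$, the value $\sigma(\alpha)$ lies between $\sigma$ and $\sigma(1)$, and*

$$
G(\alpha)=(1-\alpha)G+\alpha^2d_v^2. \tag{11}
$$

**Proof** System (2) reads

$$
\begin{aligned}
(z_u/u)d_u+(Hd)_u+\zeta(1-\sigma)&=-\bar y,\\
(z_v/v)d_v+(Hd)_v+h'(t)-\mu/v&=2\kappa t\bar y,\\
(z_s/s)d_s+(Hd)_s-\mu/s&=\bar y,\\
d_u-2\kappa t\,d_v-\kappa G&=d_s.
\end{aligned}
$$

By admissibility, $\nu\le4$, both $G$ and $\mu$ are $O(\nu)$, $u=O(\kappa\mu)$, and $1/v$, $1/s$, $z_v$, $z_s$ are $O(\kappa)$.

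Put $N=\nu+\|d\|$. The third equation gives $\bar y=O(N)$. The first and fourth then give $d_u,d_s=O(\kappa N)$, and the second gives $H_{vv}d_v=-h'(t)+O(\kappa N)$. Hence $N=O(\nu)$, and (10) follows.

The first equation and (S3) now yield

$$
r:=d_u/u=\sigma-1+O(\sqrt\kappa). \tag{12}
$$

Thus $1+r>1-\gamma$, while $d_v/v$ and $d_s/s$ are $O(\kappa)$. So the first trial step is 1. The claims about $\sigma(\alpha)$ follow from $\sigma(\alpha)=\sigma/(1+\alpha r)$. Finally, (11) is the exact Taylor expansion of $g/\kappa$. •

In particular, the upper bound in (S2) passes to the next iteration, since $\mu$ does not increase. The next lemma shows that the penalty rule never intervenes.

**Lemma 2** *At an admissible iteration, (6) holds for every $c\ge0$ and every $\alpha\in(0,1]$. Moreover $d^TWd\ge\nu^2/5$.*

**Proof** From (4),

$$
\kappa\hat y=\frac{-2\Lambda(1-\sigma)+2\kappa^2t\,(h'(t)-\mu/v)-\kappa\mu/s}{2+4\kappa^2t^2}.
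$$

Therefore

$$
\kappa\hat y(\alpha)=-\Lambda(1-\sigma(\alpha))+E(\alpha), \tag{13}
$$

where $E$ and $E'$ are $O(\kappa^2)$ on $[0,1]$. By (12),

$$
(\sigma(\alpha)-\sigma)/\alpha=-r\sigma(\alpha)=(1-\sigma)\sigma(\alpha)+O(\sqrt\kappa).
$$

Substitution in (5) gives

$$
D(\alpha)=\nabla B^Td-cg^2-G\big[\Lambda(1-\sigma)(1+\sigma(\alpha))+O(\sqrt\kappa)\big]. \tag{14}
$$

By (2) we have $\nabla B^Td=-d^TWd-\kappa\bar yG$. With (S2), this shows that

$$
D(\alpha)\le-d^TWd-cg^2+O(\kappa^{1/4})\,G.
$$

On the other hand, (10) gives

$$
d^TWd\ge d^THd=\nu^2\big(1/H_{vv}+O(\kappa)\big)\ge\nu^2/5\ge G/(5K).
$$

The error term is therefore at most $\frac12d^TWd$, and (6) holds. •

A reduction of $\mu$ lowers $\sigma$. We now show that this is enough for the full step to be accepted, whatever that step does to $h$.

**Lemma 3** *There is $\Lambda$, depending only on $K,\sigma_\pm,\epsilon$ and $\rho$, such that (7) holds with $\alpha=1$ at every admissible iteration with $\sigma\le\sigma_+$ and $c\kappa^2G\le1$.*

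**Proof** For small $\kappa$ we have $d_v^2\le5\nu^2\le5KG$, $|r|\le1$, $1+r\ge\sigma_-/2$ and $|d_v/v|,|d_s/s|\le1/2$. Consider

$$
Q=B(x+d;\mu)-B(x;\mu)-\rho\nabla B^Td.
$$

Since $h''\le1+1/\epsilon$, the contribution of $h$ to $Q$ is at most $2\nu|d_v|+(1+1/\epsilon)d_v^2/2$. Since $\zeta d_u=\mu r/\sigma$, the contributions of $\zeta u$ and of the logarithms are at most $\mu$ times a constant depending only on $\sigma_-$. Hence $Q\le C_0G$, where $C_0$ depends only on $K,\sigma_-$ and $\epsilon$.

By (11), (13) and $\sigma(1)=1+O(\sqrt\kappa)$,

$$
-\hat y(1)\,g(x+d)+\hat y(0)\,g(x)=-G\big[\Lambda(1-\sigma)+O(\sqrt\kappa)\big].
$$

The penalty terms in $\phi(x+d;\mu)-\phi(x;\mu)-\rho D(1)$ add up to

$$
c\kappa^2\big[\tfrac12d_v^4-(\tfrac12-\rho)G^2\big]\le13K^2G.
$$

Combining these estimates with (14), we obtain

$$
\phi(x+d;\mu)-\phi(x;\mu)-\rho D(1)\le G\big[C_0+13K^2-(1-2\rho)\Lambda(1-\sigma)+O(\sqrt\kappa)\big].
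$$

It suffices to choose $\Lambda$ with $(1-2\rho)(1-\sigma_+)\Lambda\ge C_0+13K^2+1$. •

From now on $\Lambda$ is chosen as in Lemma 3. It remains to treat the dual step.

**Lemma 4** *Let iterations $0,\dots,k$ be admissible. Then $\alpha_{z_k}=1$ and $y_{k+1}=O(1)$. If $\mu_{k+1}\ge\sigma_-\mu_k$, then (S3) holds at iteration $k+1$. If $\alpha_k=1$, then $x_{k+1}^{(j)}z_{k+1}^{(j)}=\mu_k(1+O(\sqrt\kappa))$ for all $j$.*

**Proof** By (3) and (S3),

$$
(v+\alpha_kd_v)(z_v+\Delta z_v)=(1+\alpha_kd_v/v)(\mu-z_vd_v)=\mu(1+O(\kappa)),
$$

and the same holds for $s$. Also $z_u+\Delta z_u=\zeta+(Hd)_u+\bar y=\zeta(1+O(\kappa))$. The product for $u$ is therefore $\mu(1+O(\kappa))/\sigma(\alpha_k)$, which exceeds $\mu/2$.

Let $l\le k$ be the iteration at which $M$ was last set. The value of $\mu$ has not changed since then, so repeated use of Lemma 1 gives

$$
1/\sigma(\alpha_k)\le\max\{1/\sigma_l,\ 1+O(\sqrt\kappa)\}\le M(1+O(\sqrt\kappa)).
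$$

The last inequality uses (S3) at iteration $l$ and the definition of $M$. All three products thus lie in $[\mu/2,2M\mu]$, so the full dual step is taken. The other assertions follow from the same formulas. •

## 4 Failure of global convergence

We begin with the barrier strategy and parameter values of [1]. We consider three choices of matrix:

* (a) $H_k=I$;
* (b) $H_k=\nabla^2_{xx}L(w_k)$;
* (c) Powell's damped BFGS update [9] from $H_0=I$, with $p_k=x_{k+1}-x_k$ and $q_k=\nabla_xL(w_{k+1})-\nabla_xL(x_k,y_{k+1},z_{k+1})$.

In (c), the ordinary BFGS formula is used whenever $p_k^Tq_k\ge0.2\,p_k^TH_kp_k$.

**Theorem 1** *Let $\eta=1000$, $\rho=10^{-3}$, $\gamma=0.995$, $\mu_0\in[0.003,0.005]$, and let $c_0\ge0$ be the initial penalty parameter. There is a problem (9) and a non-empty open set of points $w_0$ from which Algorithm 1, with strategy (8) and any of (a), (b), (c), behaves as follows. Every primal and dual step is full, the penalty parameter stays at $c_0$, the sequences $\{w_k\}$ and $\{H_k\}$ are bounded, and $\mu_k=0.95^k\mu_0$. Nevertheless*

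$$
\|F(w_k;0)\|\ge1\quad\text{and}\quad f(x_k)\ge f(x_*)+0.2\qquad\text{for all }k,
$$

*where $x_*$ is the solution.*

**Proof** Take $a=0$, $K=100$, $\sigma_-=0.9$ and $\sigma_+=0.96$. Choose a small $\epsilon\le0.02$, then $\Lambda$, and then a small $\kappa$ with $50c_0\kappa^2\le1$. The starting set is given by

$$
0.2<t_0<0.3,\qquad 0.5<G_0<2,\qquad 0.9<\sigma_0<0.96,\qquad|y_0|<1,
$$

together with strict inequalities in (S3).

For $|t|\ge0.1$ we have $h'(t)=t+\operatorname{sgn}t+O(\epsilon^2)$ and $h''(t)=1+O(\epsilon^2)$, with absolute constants. We write $\approx$ for equality up to an error that can be made arbitrarily small, uniformly in $k$, by the choice of $\epsilon$ and then $\kappa$.

We prove by induction that each iteration is admissible, with $\sigma_k\le0.96$ and $0.2\le|t_k|\le1.1$. Given this up to iteration $k$, Lemmas 1-4 show that both steps are full, that $c$ is unchanged, and that

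$$
t_{k+1}\approx t_k-\frac{t_k+\operatorname{sgn}t_k}{(H_k)_{vv}},\qquad G_{k+1}=(t_{k+1}-t_k)^2. \tag{15}
$$

*Choices (a) and (b).* In (b), $H_k=\mathrm{diag}(0,\ h''(t_k)-2\kappa y_k,\ 0)$. In both cases $H_k$ is diagonal, satisfies (S4), and has $(H_k)_{vv}\approx1$. Hence $t_{k+1}\approx-\operatorname{sgn}t_k$.

*Choice (c).* Let $e_u,e_v,e_s$ be the coordinate vectors. Here $p_k=d$ and $q_k=b_kd_ve_v$, where

$$
b_k=\frac{h'(t_{k+1})-h'(t_k)}{t_{k+1}-t_k}-2\kappa y_{k+1}.
$$

By (10), $p_k^Tq_k/p_k^TH_kp_k\approx b_k/(H_k)_{vv}$. When damping is inactive,

$$
H_{k+1}=S+b_ke_ve_v^T,\qquad S=H_k-\frac{H_kdd^TH_k}{d^TH_kd}.
$$

We have $0\preceq S\preceq H_k$ and $Sd=0$. Inductively, the $(u,s)$ blocks of $S$ and $H_{k+1}$ are at most the identity. The vector $\xi=e_v-d/d_v$ lies in the $(u,s)$ plane, has norm $O(\kappa)$, and satisfies $Se_v=S\xi$. Therefore

$$
(H_{k+1})_{vv}=b_k+O(\kappa^2),\qquad (H_{k+1})_{uv},\ (H_{k+1})_{sv}=O(\kappa). \tag{16}
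$$

Suppose that $k$ is even, $\tau=|t_k|\in[0.2,0.3]$ and $(H_k)_{vv}\approx1$, as is the case for $k=0$. Let $\omega=\operatorname{sgn}t_k$. Then (15) and (16) give in turn

$$
t_{k+1}\approx-\omega,\qquad b_k\approx\frac{3+\tau}{1+\tau},\qquad t_{k+2}\approx-\omega\,\frac{1-\tau}{3+\tau},\qquad b_{k+1}\approx1.
$$

The first fraction lies in $[2.5,2.7]$ and the second in $[0.21,0.25]$. Both damping ratios thus exceed $0.3$, so damping is inactive and (S4) is preserved. The supposition holds again at $k+2$, with errors that do not accumulate.

*Completion of the induction.* In all three cases $0.7\le|t_{k+1}-t_k|\le2.2$ and $1.15\le|h'(t_{k+1})|\le2.15$. With (15), this gives (S1).

By (3), the $u$ and $s$ components of $\nabla_xL(w_{k+1})$ are $-(H_kd)_u$ and $-(H_kd)_s$, which are $O(\kappa)$. The $v$ component is $h'(t_{k+1})+O(\kappa)$. Since $g=O(\kappa)$, Lemma 4 yields

$$
1.1\le\|F(w_{k+1};\mu_k)\|\le2.2,\qquad\|F(w_{k+1};0)\|\ge1.1.
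$$

For $k\le4$ we have $\eta\mu_k\ge3(0.95)^4>2.2$. So (8) is applied after each of the first five steps, and afterwards it is applied unconditionally. The faster formula is never used, because $0.1\eta\mu_k\le0.5$. The minimum in (8) is attained by its first term, because $\mu_0\le0.005$.

Hence $\mu_{k+1}=0.95\mu_k$ and $\sigma_{k+1}=0.95+O(\sqrt\kappa)$. Lemma 4 gives (S3), which completes the induction.

Boundedness follows from admissibility and Lemma 4. The $v$ component of $\nabla_xL$ gives the residual bound at $k=0$ as well. Finally, $f(x_k)\ge h(t_k)\ge0.22$ and $f(x_*)=\epsilon$. •

**Remark** The formula for $q_k$ printed in [1] includes the barrier terms, although $H_k$ is described there as an approximation of $\nabla^2_{xx}L$. Theorem 1 does not cover that variant, which has a separate difficulty. Consider $\min x$ subject to $x\ge0$, with $\mu_k=\theta^k\mu_0$. Start from $z_0=1/(1+\theta-\theta^2)$, $x_0=\theta z_0$, $\mu_0=x_0^2$ and $H_0=1$. Substitution shows that full steps produce $x_k=\theta^kx_0$, $H_k=\theta^{-k}$ and $z_k=z_0\ne1$, so the dual residual stays constant.

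We next show that failure does not require a reduction of $\mu$ at every iteration.

**Theorem 2** *Let $\{\mu_k\}$ be a prescribed non-increasing sequence such that, for some integer $J\ge1$,*

$$
1-\gamma<\theta_1\le\mu_{k+J}/\mu_k\le\theta_2<1\qquad\text{for all }k. \tag{17}
$$

*Let $H_k=I$, $\beta_1=\beta_2=\beta$ and $c_0\ge0$. There is a problem (9) and a non-empty open set of starting points from which $\|\nabla_xL(w_k)\|\ge1/3$ for all $k$. In these runs $\{w_k\}$ is bounded, $c$ is constant, the dual steps are full, and $\inf_k\alpha_k>0$.*

**Proof** Choose $a\in(0,1/4)$ outside the countable ring $\mathbb Z[\beta]$. Let $A=\{0,1,\beta,\beta^2,\dots\}$, and define

$$
T_0=\{a-1,\ a+1\},\qquad T_{j+1}=\{(1-\alpha)t+\alpha(a-\operatorname{sgn}t):\ t\in T_j,\ \alpha\in A\}.
$$

By induction, $T_j$ is contained in $(a+\mathbb Z[\beta])\cap[a-1,a+1]$, does not contain zero, and is compact. The sets increase with $j$. Put $\tau=\frac12\operatorname{dist}(0,T_J)\in(0,\frac12]$.

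Choose $\sigma_-\in(1-\gamma,\theta_1)$ and $\sigma_+\in(\theta_2^{1/J},1)$, and set

$$
G_-=2^{-J}/32,\qquad K=\max\{200,\ 16/G_-,\ \mu_0/G_-\}.
$$

Choose $\epsilon$ so that, for $|t|\ge\tau$,

$$
|h'(t)|\ge\tfrac12\quad\text{and}\quad|h'(t)-(t-a+\operatorname{sgn}t)|\le\frac{\tau}{2J}.
$$

Then (S1) holds whenever $\tau\le|t|\le2$ and $G_-\le G\le50$. Choose $\Lambda$, and then a small $\kappa$ with $50c_0\kappa^2\le1$. By (10), at an admissible iteration with $|t_k|\ge\tau$ we have $1/8\le d_v^2\le16$ and

$$
\big|t_{k+1}-(1-\alpha_k)t_k-\alpha_k(a-\operatorname{sgn}t_k)\big|\le\tau/J. \tag{18}
$$

At these iterations, the second derivatives of $\phi(x+\alpha d;\mu)$ and $\hat y(\alpha)$ with respect to $\alpha\in[0,1]$ are bounded uniformly in $k$. This is because $u$ enters them only through $\zeta u=\mu/\sigma$, $\sigma$ and $1+\alpha r$. Hence, for some constant $C$,

$$
\phi(x+\alpha d;\mu)-\phi(x;\mu)-\alpha D(\alpha)\le C\alpha^2 .
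$$

Lemma 2 gives $D(\alpha)\le-1/40$. So the line search ends with some $\alpha_k\in A$ that is bounded away from zero.

Start with $1<t_0<2$, $0.5<G_0<2$, $\sigma_-<\sigma_0<\sigma_+$, $|y_0|<1$ and strict inequalities in (S3). Call $l$ a *reduction index* if $l=0$ or $\mu_l\le\theta_2^{1/J}\mu_{l-1}$. By (17), consecutive reduction indices differ by at most $J$. At such an index $\sigma_l\le\sigma_+$, so Lemma 3 gives $\alpha_l=1$.

We check admissibility by induction at $k=l+j$, where $1\le j\le J$, up to and including the next reduction index.

* Since $\alpha_l=1$, (18) gives $\operatorname{dist}(t_{l+1},T_0)\le\tau/J$. A point within $\tau$ of a point of $T_J$ has the same sign as that point. Repeated use of (18) therefore gives $\operatorname{dist}(t_{l+j},T_{j-1})\le j\tau/J$. In particular $\tau\le|t_k|\le2$.
* By (11), $G_{l+1}\ge1/8$ and $\min\{G_i/2,\ 1/32\}\le G_{i+1}\le50$ at each subsequent step. Thus $G_-\le G_k\le50$.
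* By Lemma 1, $\zeta u_k\le(1+O(\sqrt\kappa))\mu_l$. Thus $\sigma_k\ge\theta_1-O(\sqrt\kappa)\ge\sigma_-$.
* Since $\mu_k\ge\theta_1\mu_{k-1}$, Lemma 4 gives (S3).

All iterations are therefore admissible. The $v$ component of $\nabla_xL(w_k)$ is $h'(t_k)+O(\kappa)$, whose absolute value is at least $1/3$. The remaining claims follow from Lemmas 2 and 4. •

For example, take $\mu_k=0.95^{\lfloor k/J\rfloor}\mu_0$ with $\eta\mu_0<1/3$ and $\gamma=0.995$. The accuracy test is then never met in these runs. They are therefore runs of the nested scheme of [1] with a limit of $J$ inner iterations. Thus no fixed limit on the number of inner iterations preserves global convergence.

In Theorems 1 and 2 the problem is chosen after $c_0$. The next theorem shows that a larger penalty parameter need not make the solution of a given problem stable.

**Theorem 3** *Let $H_k=I$, and let the barrier ratios satisfy (17) with $J=1$. There is one problem (9), with primal-dual solution $w_*$, such that for every $c_0\ge0$ there is $R>0$ with the following property. Every neighbourhood of $w_*$ contains, for all sufficiently small $\mu_0$, a non-empty open set of starting points from which the algorithm reaches $\|x_k-x_*\|>R$ by full steps, without changing $c$.*

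**Proof** Take $a=0$, $\epsilon=1/2$, $K=5$, $\sigma_-\in(1-\gamma,\theta_1)$ and $\sigma_+\in(\theta_2,1)$. Fix $\Lambda$ and a small $\kappa$, independently of $c_0$. Given $c_0$, choose $R\le0.1$ with $3c_0\kappa^2R^2\le1$.

Suppose that (S3) holds and that

$$
0<|t|\le R,\qquad 2t^2\le G\le3t^2,\qquad\mu\le t^2,\qquad\sigma_-\le\sigma\le\sigma_+. \tag{19}
$$

Since $2.9\le h'(t)/t\le3$, the iteration is admissible, and Lemmas 1-4 give full steps with $c$ unchanged. By (10), $-d_v/t\in[2.8,3.1]$. Hence

$$
|t+d_v|\ge1.8|t|\quad\text{and}\quad 2(t+d_v)^2\le d_v^2=G(1)\le3(t+d_v)^2.
$$

The next value of $\sigma$ is within $O(\sqrt\kappa)$ of $[\theta_1,\theta_2]$. So (19) and (S3) persist, and $|t|$ grows geometrically, until $|t|>R$. For all small $\mu_0$, points satisfying (19) and (S3) strictly exist in any given neighbourhood of $w_*$. •

## 5 Convergence for slower barrier sequences

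We now show that geometric reduction is necessary for failures of this kind. Let $f$ and $g$ be twice continuously differentiable. No convexity is assumed. We call an infinite run *regular* if it satisfies the following assumptions.

**Assumptions:**

**R1:** The sequence $\{w_k\}$ and the penalty parameters are bounded, and $\nabla g$ has full row rank on the closure of $\{x_k\}$.

**R2:** The eigenvalues of all $H_k$ lie in a fixed interval $[1/M_1,M_1]$.

**R3:** There is $\bar\alpha>0$ with $\alpha_k,\alpha_{z_k}\ge\bar\alpha$ for all $k$.

The runs of Theorem 1 with choice (a), and those of Theorem 2, are regular. Below, $C$ denotes constants that depend on the run but not on the iteration.

**Lemma 5** *In a regular run,*

$$
\|F(w_{k+1};0)\|^2\le(1-\bar\alpha)\|F(w_k;0)\|^2+C(\|d_k\|^2+\mu_k^2).
$$

**Proof** Equation (3) gives

$$
\nabla_xL(x_k,y_{k+1},z_{k+1})=(1-\alpha_{z_k})\nabla_xL(w_k)-\alpha_{z_k}H_kd_k,
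$$

$$
X_kz_{k+1}=(1-\alpha_{z_k})X_kz_k+\alpha_{z_k}(\mu_ke-Z_kd_k).
$$

Replacing $x_k$ by $x_{k+1}$ on the left changes these vectors by at most $C\|d_k\|$. By (2), $\|g(x_{k+1})\|\le C\|d_k\|$. Hence

$$
\|F(w_{k+1};0)\|\le(1-\bar\alpha)\|F(w_k;0)\|+C(\|d_k\|+\mu_k),
$$

and convexity of the square gives the result. •

**Lemma 6** *In a regular run, $\{\phi(x_k;\mu_k)\}$ is bounded. With the same penalty parameter in both terms,*

$$
\phi(x_{k+1};\mu_{k+1})-\phi(x_{k+1};\mu_k)\le C\log(\mu_k/\mu_{k+1}).
$$

**Proof** By (R1) and (R3), $\{\Delta z_k\}$ is bounded. With $r=d_k^{(j)}/x_k^{(j)}$, equation (3) gives

$$
\frac{\mu_k}{x_{k+1}^{(j)}}=\frac{z_k^{(j)}+\Delta z_k^{(j)}+z_k^{(j)}r}{1+\alpha_kr}\le\frac{|z_k^{(j)}+\Delta z_k^{(j)}|}{1-\gamma}+\frac{z_k^{(j)}}{\bar\alpha}\le C.
$$

So the ratios $\mu_k/x_k^{(j)}$ are also bounded. This bounds $\hat y(x_k;\mu_k)$ and $\mu_k\log x_k^{(j)}$, and hence $\phi(x_k;\mu_k)$.

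From (4),

$$
\phi(x;\mu')-\phi(x;\mu)=(\mu-\mu')\Big[\sum_j\log x^{(j)}-g^T(\nabla g\nabla g^T)^{-1}\nabla g\,X^{-1}e\Big]. \tag{20}
$$

At $x=x_{k+1}$ the bracket is at most $C/\mu_k$. It remains to use $1-\mu_{k+1}/\mu_k\le\log(\mu_k/\mu_{k+1})$. •

We call $\{\mu_k\}$ *uniformly geometric* if there is $J$ such that $\mu_{k+J}\le\mu_k/2$ for all $k$.

**Theorem 4** *Let $\{\mu_k\}$ be positive and non-increasing, with limit zero.*

*(i) If it is not uniformly geometric, then every regular run satisfies $\liminf_k\|F(w_k;0)\|=0$.*

*(ii) If it is uniformly geometric and $\inf_k\mu_{k+1}/\mu_k>0$, then for every $\gamma$ close enough to 1 there is a convex problem (9) with a non-empty open set of starting points whose runs are regular and satisfy $\inf_k\|F(w_k;0)\|>0$. These runs use $H_k=I$ and a constant backtracking factor.*

**Proof** Part (ii) is Theorem 2 with $\theta_1=(\inf_k\mu_{k+1}/\mu_k)^J$ and $\theta_2=1/2$.

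For (i), the penalty parameter is eventually constant, since it is bounded and each increase at least doubles it. From then on, (6) and (7) give

$$
\phi(x_{k+1};\mu_k)\le\phi(x_k;\mu_k)-\frac{\rho\bar\alpha}{2M_1}\|d_k\|^2.
$$

Summing and using Lemma 6, we have for all large $l$ and all $J$

$$
\sum_{k=l}^{l+J-1}\|d_k\|^2\le C\big(1+\log(\mu_l/\mu_{l+J})\big).
$$

Summing Lemma 5 over the same range gives

$$
\frac1J\sum_{k=l}^{l+J-1}\|F(w_k;0)\|^2\le C\Big(\frac{1+\log(\mu_l/\mu_{l+J})}{J}+\mu_l^2\Big). \tag{21}
$$

For each $J$ there are infinitely many $l$ with $\mu_{l+J}>\mu_l/2$. Otherwise, since $\mu_k\to0$, a larger $J$ would remove the finitely many exceptions and the sequence would be uniformly geometric. Letting $l\to\infty$ along these indices in (21), we obtain $\liminf_k\|F(w_k;0)\|^2\le2C/J$. Since $J$ is arbitrary, (i) follows. •

Finally, the restriction on the barrier sequence is due to the last term in (20). It disappears for merit functions that have no such term.

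**Theorem 5** *Replace $\phi$ by $\psi(x;\mu)=B(x;\mu)+P(x;\mu)$. Suppose that, on the iterates and for $0\le\mu\le\mu_0$, the function $P$ is bounded and uniformly Lipschitz in $\mu$. Suppose also that the run is regular and that, for some $\delta>0$ and all large $k$,*

$$
\psi(x_{k+1};\mu_k)\le\psi(x_k;\mu_k)-\delta\|d_k\|^2.
$$

*Then $F(w_k;0)\to0$ for every non-increasing sequence $\mu_k\to0$.*

**Proof** Since $\{x_k\}$ is bounded, $\psi(x_k;\mu_k)$ is bounded below and

$$
\psi(x_{k+1};\mu_{k+1})-\psi(x_{k+1};\mu_k)\le C(\mu_k-\mu_{k+1}).
$$

The right side is summable, so $\sum_k\|d_k\|^2<\infty$. Lemma 5, whose proof does not involve the merit function, gives the conclusion. •

The condition on $P$ holds for the classical terms $c\|g\|_1$ and $\frac12c\|g\|^2$. It also holds for Fletcher's function with the weighted estimate

$$
\hat y_X=(\nabla g\,X^2\nabla g^T)^{-1}\nabla g\,X\,(X\nabla f-\mu e),
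$$

provided that the gradients of the constraints and active bounds are independent on the closure of the iterates. Weighting the least squares problem by distance to the bounds is a known device, used with Fletcher's function in [5]. Theorem 5 does not assert that all runs with these functions are regular. It shows that the regular failures of Section 4 cannot occur with them.
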